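# Extremal regression on the infinite past: minimax rates and inference without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extreme quantiles of a heavy-tailed time series given its entire past. The past acts through an unobserved $d$-dimensional state, updated from $d_0$-dimensional observations by an unknown contraction of smoothness $\alpha$. States and observations have a bounded moment of some positive order. The conditional tails are of Hall type with second-order parameter $\rho<0$, and their index may change at every date. Suppose that the tail index and scale are unknown $\beta$-smooth functions of finitely many central conditional quantiles, which are $\alpha$-smooth in the state and range over a set of dimension $p$. We prove that, up to logarithms, the minimax rate at a uniformly drawn date is the slower of $n^{-1/(2+(d+d_0)/\alpha)}$ and $n^{-1/(2+p/\beta+1/|\rho|)}$. The latter is the rate for an observed $p$-dimensional covariate, so below an explicit threshold the infinite past costs nothing. If the tail parameters are only $\alpha$-smooth functions of the state, the minimax rate is $n^{-1/(2+(d+d_0)/\alpha+1/|\rho|)}$. In the first setting we also construct Gaussian confidence intervals whose realized coverage frequency converges to the nominal level. For $\beta=1$ they shrink at the minimax rate, up to logarithms. No stationarity, mixing, density or anti-clustering assumption is made. The examples include invertible ARMA–GARCH models, models with a dynamic tail index, and max-autoregressions. The estimators are explicit but not computationally efficient.

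*MSC subject classifications:* Primary 62G32; secondary 62C20, 62G15, 62M20.

*Keywords and phrases:* Conditional quantiles, heavy tails, infinite past, minimax rates, observation-driven models.

## 1. Introduction

**1.1. *Motivation.*** Dynamic risk assessment concerns an extreme quantile of the next loss given everything observed so far. In the standard ARMA and GARCH models, no finite number of lags carries all this information.

Daouia, Stupfler and Usseglio-Carleve [6] developed kernel inference for extreme quantiles and expectiles given an observed covariate in $\mathbb R^p$, for strongly mixing data with a varying tail index. They obtain the rate $n^{-1/(2+p/\beta+1/|\rho|)}$ for smoothness $\beta=1$ and $\beta=2$. At the end of their Section 4 they leave open two kinds of models: those whose natural covariate is infinite-dimensional, and moving maxima, which lack joint densities. Later work gives functional limit theorems for an observed covariate [2], treats a functional covariate under ergodicity [5], and lets the tail index vary with calendar time [15].

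The usual way to condition on the whole past is to fit a location-scale filter and analyze the tail of its residuals [4, 12, 16]. This requires a correctly specified filter and forces the tail index to be constant. Models with a dynamic tail index, such as [22], specify both the recursion and the family of distributions. Recursions of unknown form have been studied for the conditional variance [3, 8, 17]. We know of no published rate or confidence interval for extreme quantiles when both the recursion and the family of tails are unknown.

**1.2. *Contribution and outline of the paper.*** We determine how hard this problem is for smooth contractive recursions. Learning such a recursion to accuracy $\eta$ takes about $\eta^{-2-(d+d_0)/\alpha}$ observations. At that accuracy, only a fraction $\eta^{1/|\rho|}$ of the data lies far enough in the tail to be used. We show that these two costs multiply in general.

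We then show that they only add if the tail is a smooth function, however unknown, of a few central conditional quantiles. This holds in location-scale models and in regular parametric families, which need not be specified. The recursion can then be learned from the center of the distribution. Up to logarithms, the rate for an observed covariate is attainable exactly when
$$\frac{d+d_0}{\alpha}\le \frac p\beta+\frac1{|\rho|}.\tag{1}$$
When all the functions involved are infinitely smooth, the exponent is that of an i.i.d. sample without covariates.

Two difficulties have to be overcome. First, a mean squared error bound for the estimated central quantiles does not suffice for our argument, because a few dates wrongly assigned to a light-tailed state can supply most of the exceedances. We construct a forecaster whose number of errors is controlled at every scale, and which makes only polylogarithmically many gross errors. Second, the covariate is estimated, and its current value depends on the data used for inference. We show that the most recent dates with a similar forecast nevertheless provide an almost i.i.d. sample.

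The forecaster adapts the defensive forecasting principle of [20], with description-length weights as in [1]. Sampling along recurrence times is familiar from ergodic prediction [18]. Recursive modeling of central quantiles goes back to [9], and dimension reduction before tail estimation is studied in [10]. The lower bounds combine Assouad's method with tail perturbations in the spirit of [13].

Section 2 establishes the minimax rates and Section 3 deals with inference. Section 4 gives examples and Section 5 discusses limitations. Proofs are in Appendices A and B.

## 2. Extremal quantile regression on the infinite past

**2.1. *Framework.*** Let $(Z_t)_{t\in\mathbb Z}$ take values in $\mathbb R^{d_0}$, and let the response $Y_t$ be its first coordinate. Put $\mathcal F_t=\sigma(Z_r,r\le t)$. A sequence is *predictable* if its term at date $t$ is $\mathcal F_{t-1}$-measurable. The target is
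$$Q_t(u)=\inf\{y:\mathbb P(Y_t\le y\mid\mathcal F_{t-1})\ge1-u\}$$
for small $u$. An estimator at date $t$ may use only $Z_1,\dots,Z_{t-1}$.

Fix $L\ge2$, $\kappa>0$, $\rho<0$ and $\alpha,\beta\ge1$. Let $\mathcal H^\alpha$ be the set of $L$-Lipschitz maps $f$ between Euclidean spaces such that $\|f(0)\|\le L$, the partial derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and those of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $L$.

**Condition $\mathcal S$** There is a predictable sequence $S_t\in\mathbb R^d$ with $S_{t+1}=\Psi(S_t,Z_t)$, where $\Psi\in\mathcal H^\alpha$. For some norm with $L^{-1}\|\cdot\|\le\|\cdot\|_*\le L\|\cdot\|$,
$$\|\Psi(x,z)-\Psi(x',z)\|_*\le(1-1/L)\|x-x'\|_*\quad\text{for all }x,x',z.$$
Moreover $\mathbb E(\|S_t\|^\kappa+\|Z_t\|^\kappa)\le L$ for all $t$.

**Condition $\mathcal T$** There are predictable $a_t\in\mathbb R$ and $\gamma_t\in[1/L,L]$ such that $Q_t(u)>0$ and
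$$|\log Q_t(u)-a_t-\gamma_t\log(1/u)|\le L(1+\|S_t\|)u^{|\rho|}$$
whenever the right-hand side is at most 1.

We consider two ways in which the tail may depend on the state. The first is direct.

**Condition $\mathcal G$** One has $(a_t,\gamma_t)=g(S_t)$ for some $g\in\mathcal H^\alpha$.

For the second, the statistician fixes levels $1>u_1>\dots>u_J>0$. Let
$$X_t=(Q_t(u_1),\dots,Q_t(u_J))$$
be the unobserved vector of central conditional quantiles.

**Condition $\mathcal L$**

(i) One has $X_t=g(S_t)$ for some $g\in\mathcal H^\alpha$, and $|Q_t(u)-Q_t(u_j)|\le L(1+\|S_t\|)|u-u_j|$ whenever $|u-u_j|\le1/L$.

(ii) The $X_t$ lie in a set $\mathcal X$ such that, for $0<h\le1\le r$, the set $\{x\in\mathcal X:\|x\|\le r\}$ is covered by at most $L(r/h)^p$ balls of radius $h$.

(iii) One has $a_t=a(X_t)$ and $\gamma_t=\gamma(X_t)$, where $a,\gamma\in\mathcal H^\beta$ and $1/L\le\gamma\le L$.

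The maps $\Psi,g,a,\gamma$ and the set $\mathcal X$ are unknown, and the state need not be identifiable. Set
$$A=2+\frac{d+d_0}{\alpha},\qquad B=2+\frac p\beta+\frac1{|\rho|}.$$
The letter $C$ denotes constants depending only on the numbers that appear in the conditions. We write $x\lesssim y$ if $x\le(\log n)^Cy$ for all $n\ge C$.

Let $\ell=\lceil\log^2n\rceil$ and $M=(\log n)^{3/\kappa}$. A date $t\le n$ is *calm* if $t>\ell$ and $\max_{1\le j\le\ell}\|Z_{t-j}\|\le M$. Estimates are issued on calm dates only. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the data. By Markov's inequality, $T$ is calm with probability $1-O(1/\log n)$.

For a stationary series, every statement about date $T$ is also a statement about date $n+1$. It suffices to draw $T$ and run the procedure on the last $T-1$ observations.

**2.2. *Central quantile estimation.*** A *table* is a finite list of closed dyadic cubes, each carrying a polynomial map with dyadic rational coefficients. To evaluate it at $x$, take the first listed cube nearest to $x$, and evaluate its polynomial at the projection of $x$ on that cube.

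A *filter expert* consists of two tables $\widetilde\Psi,\widetilde g$ of compatible dimensions, a tolerance $\eta$ and a stake $c$, both in $\{1/2,1/4,\dots\}$. On a calm date $t$ it starts from $\widetilde S_{t-\ell}=0$, iterates $\widetilde S_{r+1}=\widetilde\Psi(\widetilde S_r,Z_r)$, and guesses the real number $\widetilde g(\widetilde S_t)$. All guesses are truncated to $[-n,n]$.

An expert is described by a finite list of integers. Encode these lists by a prefix code that spends $O(\log(2+|j|))$ bits on the integer $j$. Give expert $i$ the weight $w_i=2^{-\text{code length}}$, so that $\sum_iw_i\le1$.

We now define the forecast $\widehat x_t$ of the upper $u$-quantile of an observed sequence $V_t$. Let $f_{i,t}$ be the guess of expert $i$, and put
$$\psi(z)=\operatorname{sign}(z)\min\{(|z|-1)_+,1\}.$$
Start from $W_{i,1}=w_i$. On a calm date, $\widehat x_t$ is the smallest root in $[-n,n]$ of
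$$\sum_iW_{i,t}\,c_i\,\psi\Big(\frac{f_{i,t}-x}{\eta_i}\Big)=0.\tag{2}$$
A root exists, because the sum is continuous in $x$, nonnegative at $-n$ and nonpositive at $n$. With $b_{i,t}=\psi((f_{i,t}-\widehat x_t)/\eta_i)$, update
$$W_{i,t+1}=W_{i,t}\big[1+c_ib_{i,t}(\mathbb 1_{\{V_t>\widehat x_t\}}-u)\big].\tag{3}$$
On other dates the weights do not change. Thus an expert bets against the forecast only when they disagree by more than its tolerance, and the forecast balances the bets.

Running this rule with $V_t=Y_t$ at each level $u_j$ gives an estimator $\widehat X_t$ of $X_t$. It uses none of $d,\alpha,L$.

**THEOREM 2.1.** *Under Conditions $\mathcal S$ and $\mathcal L$(i), uniformly in $\eta\in(0,1]$,*
$$\sum_{t=1}^n\mathbb P\big(t\text{ is calm},\ \|\widehat X_t-X_t\|>\eta\big)\lesssim\eta^{-A}.$$

The typical error is therefore at most $n^{-1/A}$, up to logarithms. The expected number of errors of order one in the whole sample is at most a power of $\log n$.

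**2.3. *Extreme quantile estimation.*** Add to the library the *link experts*. Such an expert consists of one table $\widetilde\phi$, a tolerance and a stake, and it guesses $\widetilde\phi(\widehat X_t)$.

Choose a small tail fraction $s$. Run (2)–(3) with the enlarged library at the levels $s$ and $s/2$, for $V_t=\log Y_t$, where $\log y=-\infty$ if $y\le0$. From the two forecasts form
$$\widetilde\gamma_t=\frac{\widehat x_t(s/2)-\widehat x_t(s)}{\log2},\qquad\widetilde Q_t(u)=e^{\widehat x_t(s)}(s/u)^{\widetilde\gamma_t}.$$
We measure the error at all extreme levels at once by
$$\mathcal E_t=\sup_{0<u\le s}\frac{|\log(\widetilde Q_t(u)/Q_t(u))|}{\log(1/u)},$$
with $\mathcal E_t=\infty$ if $Q_t(s)\le0$. Letting $u\to0$ shows that $|\widetilde\gamma_t-\gamma_t|\le\mathcal E_t$.

**THEOREM 2.2.** *Assume Conditions $\mathcal S$ and $\mathcal T$. There is $C$ such that, uniformly over $s\ge1/n$ and $(\log n)^Cs^{|\rho|}\le\eta\le1$,*
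$$\sum_{t=1}^n\mathbb P(t\text{ is calm},\ \mathcal E_t>\eta)\lesssim\begin{cases}\eta^{-A}+s^{-1}\eta^{-2-p/\beta}&\text{under Condition }\mathcal L,\\ s^{-1}\eta^{-A}&\text{under Condition }\mathcal G.\end{cases}$$
*In particular, define*
$$\begin{aligned}r_n&=n^{-1/\max(A,B)},& s&=n^{-1/(|\rho|B)}&&\text{under }\mathcal L,\\ r_n&=n^{-1/(A+1/|\rho|)},& s&=r_n^{1/|\rho|}&&\text{under }\mathcal G.\end{aligned}\tag{4}$$
*Then, for some $C$, $\mathbb P(T\text{ is calm},\ \mathcal E_T\le(\log n)^Cr_n)\to1$ uniformly over the class.*

The estimator does not depend on the smoothness indices except through $s$, so they may be taken arbitrarily large in the bound.

**COROLLARY 2.3.** *Suppose that $\mathcal S$, $\mathcal T$ and one of $\mathcal G,\mathcal L$ hold for every $\alpha,\beta$, where only $L$ depends on $\alpha,\beta$. With $s=n^{-1/(1+2|\rho|)}$, for every $\epsilon>0$,*
$$\mathcal E_T=O_{\mathbb P}\big(n^{-|\rho|/(1+2|\rho|)+\epsilon}\big).$$

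The exponent $|\rho|/(1+2|\rho|)$ is the optimal one for i.i.d. data without covariates [13].

**2.4. *Lower bounds.***

**THEOREM 2.4.** *Let $\mathcal P$ be the class of stationary processes satisfying $\mathcal S,\mathcal T,\mathcal G$, or the class of those satisfying $\mathcal S,\mathcal T,\mathcal L$. In the second case let $p$ be an integer with $1\le p\le\min(d,J)$. Let $r_n$ be as in (4). If $L$ is large enough, then*
$$\liminf_{n\to\infty}\ \inf_{(\check\gamma_t)}\ \sup_{\mathcal P}\ \mathbb P\Big(|\check\gamma_T-\gamma_T|\ge\frac{r_n}{\log^3n}\Big)>0,$$
*where the infimum is over all estimators, possibly randomized. For any levels $u'_n\le1/n$, the same bound holds for the estimation of $\log Q_T(u'_n)/\log(1/u'_n)$.*

Both rates in (4) are thus minimax up to logarithms. The proof also shows that $n^{-1/B}$ cannot be improved when $X_t$ is observed. For $\beta=1,2$, this is the rate found in [6].

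This establishes the threshold (1). For instance, when $d=d_0=p=1$ and $\alpha=\beta$, ignorance of the state and its recursion leaves the exponent unchanged if and only if $|\rho|\le\beta$.

## 3. Inference for extreme quantiles and expectiles

**3.1. *Extremal conditional quantiles.*** Partition $\mathbb R^J$ into a grid of cubes of side $h$. The *analogues* of a calm date $t$ are the $m$ most recent calm dates $r<t$ such that $\widehat X_r$ and $\widehat X_t$ lie in the same cube. No interval is issued if there are fewer than $m$ such dates.

Let $Y_{(1)}\ge\dots\ge Y_{(m)}$ be the responses at the analogues. For $k<m$, put $s=k/m$ and form the Hill and Weissman estimators [14, 21]
$$\widehat\gamma_t=\frac1k\sum_{i=1}^k\log\frac{Y_{(i)}}{Y_{(k+1)}},\qquad\widehat Q_t(u)=Y_{(k+1)}(s/u)^{\widehat\gamma_t}.$$
For a level $u'_n\le s$ and $z>0$, define
$$\widehat v_t=\widehat\gamma_t\sqrt{\frac{1+\log^2(s/u'_n)}k},\qquad\widehat I_t=\big[\widehat Q_t(u'_n)\exp(\pm z\widehat v_t)\big].$$

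**THEOREM 3.1.** *Assume Conditions $\mathcal S$, $\mathcal T$ and $\mathcal L$. There is $C$ with the following property. Suppose that $k\to\infty$, $h\ge n^{-1/A}$ and*
$$(\log n)^C\Big[\sqrt k\,\big(h+s^{|\rho|}\big)+\frac m{nh^p}\Big]\to0.\tag{5}$$
*Then an interval is issued at date $T$ with probability tending to 1, and for any $u'_n\in(0,s]$,*
$$\sqrt k\,\frac{\widehat\gamma_T-\gamma_T}{\widehat\gamma_T}\xrightarrow{d}\mathcal N(0,1),\qquad\frac1{\widehat v_T}\log\frac{\widehat Q_T(u'_n)}{Q_T(u'_n)}\xrightarrow{d}\mathcal N(0,1).$$
*Moreover, counting dates without an interval as failures,*
$$\frac1n\sum_{t=1}^n\mathbb 1_{\{Q_t(u'_n)\in\widehat I_t\}}\xrightarrow{\mathbb P}2\Phi(z)-1,$$
*where $\Phi$ is the standard normal distribution function. These limits hold uniformly over the class.*

The last statement concerns a single trajectory: intervals with nominal level 95% contain the true quantile on asymptotically 95% of the dates.

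Apart from logarithms, the unknown dynamics enters only through the constraint $h\ge n^{-1/A}$. Let $r_n=n^{-1/\max(A,\,2+p+1/|\rho|)}$. The choices $h=r_n$, $s\asymp r_n^{1/|\rho|}$ and $k\asymp r_n^{-2}(\log n)^{-C'}$ satisfy (5) for large $C'$. For $\beta=1$, the intervals therefore shrink at the minimax estimation rate, up to logarithms.

**3.2. *Extremal conditional expectiles.*** Let $e_t(u)$ be the expectile of level $1-u$ of $Y_t$ given $\mathcal F_{t-1}$. Following the quantile-based construction in [6], set
$$\widehat e_t(u)=(1/\widehat\gamma_t-1)^{-\widehat\gamma_t}\widehat Q_t(u).$$

**COROLLARY 3.2.** *In Theorem 3.1, assume also that $\gamma_-\le\gamma_t\le1-1/L$ for a constant $\gamma_->0$, and that $\mathbb E((Y_t)_-\mid\mathcal F_{t-1})\le L(1+\|S_t\|)e^{a_t}$. Suppose that $u'_n/s\to0$, and that (5) and $(\log n)^C\sqrt k\,(u'_n)^{\gamma_-}\to0$ hold with $C$ large enough. Then the conclusions hold with $(\widehat e_t,e_t)$ in place of $(\widehat Q_t,Q_t)$.*

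## 4. Time series models covered by the theory

In the first and third examples, the innovations $\xi_t$ are i.i.d. and each is independent of the past. Their upper quantile function satisfies $Q_\xi(u)=c_\xi u^{-\gamma}(1+O(u^{|\rho_0|}))$ as $u\to0$, with $c_\xi,\gamma>0$ and $\rho_0<0$. It is Lipschitz near each $u_j$. In each statement $L$ is taken large enough.

*ARMA–GARCH model.* Let $Y_t=\mu_t+\varepsilon_t$ and $\varepsilon_t=\sigma_t\xi_t$, where
$$\mu_t=\phi_0+\sum_{i=1}^r(\phi_iY_{t-i}+\theta_i\varepsilon_{t-i}),\qquad\sigma_t^2=\omega+\sum_{i=1}^r(\nu_i\varepsilon_{t-i}^2+\lambda_i\sigma_{t-i}^2),$$
with $\omega>0$ and $\nu_i,\lambda_i\ge0$.

**PROPOSITION 4.1.** *Suppose that $1+\sum_i\theta_iz^i$ has no root in the closed unit disk, that $\sum_i\lambda_i<1$, and that $(Y_t,\varepsilon_t,\sigma_t)$ is stationary with a finite moment of order $\kappa$. If $J\ge2$ and $Q_\xi(u_1)\ne Q_\xi(u_2)$, then $\mathcal S,\mathcal T,\mathcal L$ hold for all $\alpha,\beta$, with $p=2$ and $|\rho|=\min(|\rho_0|,\gamma)$. If $\mu_t\equiv0$, one may take $p=1$ and $\rho=\rho_0$.*

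The effective dimension is thus at most 2, whatever the orders of the model.

*Unknown family with a dynamic tail index.* Let $\Theta$ be a compact subset of an open set $O\subset\mathbb R^p$. Let $Q(\cdot|\theta)$, $\theta\in O$, be upper quantile functions that are infinitely differentiable in $\theta$ and locally Lipschitz in $(u,\theta)$. Assume that
$$\log Q(u|\theta)=a_0(\theta)+\gamma_0(\theta)\log(1/u)+O(u^{|\rho|})\quad\text{as }u\to0,$$
uniformly on $\Theta$, where $a_0$ and $\gamma_0>0$ are infinitely differentiable.

**PROPOSITION 4.2.** *Suppose that distinct parameters give distinct laws, and that the vectors $\nabla_\theta Q(u|\theta)$, $0<u<1$, span $\mathbb R^p$ for each $\theta$. Assume $\mathcal S$, and let $Q_t=Q(\cdot|\theta(S_t))$ for a $\Theta$-valued map $\theta(\cdot)\in\mathcal H^\alpha$. Then $\mathcal T$ holds. There is a finite set of levels such that $\mathcal L$ holds for every $\beta$ whenever $\{u_1,\dots,u_J\}$ contains it.*

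This includes Fréchet laws whose scale and tail index both follow a recursion, as in [22]. Any two levels suffice in that case.

*Max-autoregressive model.* Let $(Y_t)$ be the stationary solution of $Y_t=\max(\phi_1Y_{t-1},\dots,\phi_rY_{t-r},\xi_t)$, with $0\le\phi_i<1$ and $\xi_t>0$. This is a moving maxima process, and its pairs generally have no joint density.

**PROPOSITION 4.3.** *Conditions $\mathcal S,\mathcal T,\mathcal L$ hold with $\alpha=1$, $p=1$, any $\beta$, any $\kappa<1/\gamma$, and $|\rho|=\min(|\rho_0|,\gamma)$.*

## 5. Practical scope

The rule (2)–(3) mixes over a countable library and is not an efficient algorithm. The proof of Theorem 3.1 uses $\widehat X_t$ only through its predictability and the bound in Theorem 2.1, so any faster method with these two properties can replace it.

The best choices of $s,h,k$ depend on the exponents, and we have not studied their data-driven selection. The logarithmic factors are not optimized. For $\beta>1$ we attain the minimax rate, but we do not prove a Gaussian limit at that rate in general.

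Mixing can be dispensed with because the tail is modeled given the entire past. Our results do not replace those of [6] when the target is conditional on a covariate that omits relevant history.

## Appendix A: Auxiliary results and proofs

Throughout, $n$ is large. The letters $K,K_1,K_2$ denote powers of $\log n$ whose exponents depend only on the constants in the conditions.

Let $t^*=\min\{t\ge1:\|S_t\|>n^{2/\kappa}\}$, and let $\mathcal D$ be the set of calm dates $t<t^*$. Then $\{t\in\mathcal D\}\in\mathcal F_{t-1}$ and $\mathbb P(t^*\le n)\le L/n$. Restricting the sums in Theorems 2.1 and 2.2 to $\mathcal D$ therefore changes them by at most $L$. Both theorems are trivial for $\eta<1/n$.

### A.1. Auxiliary results

**LEMMA A.1.** *Run (2)–(3) at level $u$, and put $\pi_t(x)=\mathbb P(V_t>x\mid\mathcal F_{t-1})$. Fix an expert with weight $w$, tolerance $\eta$, stake $c$ and guesses $f_t$. Suppose that a predictable sequence $x_t$ satisfies*
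$$\pi_t(x_t-\eta/2)\ge(1+4c)u,\qquad\pi_t(x_t+\eta/2)\le(1-4c)u\qquad(t\in\mathcal D).\tag{A.1}$$
*Then*
$$\mathbb E\,\#\{t\in\mathcal D:|\widehat x_t-x_t|\ge3\eta\}\le\frac{\log(1/w)}{c^2u}+2\,\mathbb E\sum_{t\in\mathcal D}\mathbb 1_{\{|f_t-x_t|>\eta/2\}}\Big(1+\frac{|\pi_t(f_t)-u|}{cu}\Big).$$

*Proof.* By (2), the update (3) preserves the sum of the weights. They remain positive, so each is always at most 1. Write $b_t$ for the bet of our expert and $I_t=\mathbb 1_{\{V_t>\widehat x_t\}}$. Since $\mathcal D$ is an initial segment of the calm dates,
$$\sum_{t\in\mathcal D}\log\big(1+cb_t(I_t-u)\big)\le\log(1/w).$$
Put $D_t=\pi_t(\widehat x_t)-u$. We have $\mathbb E((I_t-u)^2\mid\mathcal F_{t-1})\le u+|D_t|$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Hence
$$\mathbb E\sum_{t\in\mathcal D}G_t\le\frac{\log(1/w)}c,\qquad G_t=b_tD_t-cb_t^2(u+|D_t|).\tag{A.2}$$

If $b_tD_t\ge0$, then $G_t\ge|b_t|(|D_t|/2-cu)$. If $b_tD_t<0$, then $|D_t|\le|\pi_t(f_t)-u|$, because $b_t$ has the sign of $f_t-\widehat x_t$ and $\pi_t$ is nonincreasing. On every date, therefore,
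$$G_t\ge-cu-\tfrac32|\pi_t(f_t)-u|.$$

Now suppose that $|f_t-x_t|\le\eta/2$. If $b_t>0$, then $\widehat x_t<x_t-\eta/2$, and (A.1) gives $D_t\ge4cu$. Likewise $D_t\le-4cu$ if $b_t<0$. So $G_t\ge|b_t|cu$. Also $|b_t|=1$ if $|\widehat x_t-x_t|\ge3\eta$. Insert these bounds in (A.2), divide by $cu$, and add the number of dates with $|f_t-x_t|>\eta/2$. ∎

**LEMMA A.2.** *Assume $\mathcal S$, and let $\eta\in[n^{-2},1]$.*

*(i) One has $\|S_t\|\lesssim1$ on $\mathcal D$.*

*(ii) If $\phi$ is real-valued and $\phi/K\in\mathcal H^\alpha$, there are tables $\widetilde\Psi,\widetilde g$ of code length $\lesssim\eta^{-(d+d_0)/\alpha}$ such that $|\widetilde g(\widetilde S_t)-\phi(S_t)|\le\eta/2$ on $\mathcal D$.*

*(iii) Under $\mathcal L$, if $\phi/K\in\mathcal H^\beta$, there is a table of code length $\lesssim\eta^{-p/\beta}$ such that $|\widetilde\phi(x)-\phi(X_t)|\le\eta/4+2KL\|x-X_t\|$ for all $x$ and all $t\in\mathcal D$.*

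*Proof.* Fix $t\in\mathcal D$, and let $S_r^\circ$ follow the true recursion from $S^\circ_{t-\ell}=0$. By contraction, $\|S_r^\circ\|\le CM$ for $t-\ell\le r\le t$, and
$$\|S_t-S_t^\circ\|\le L^2(1-1/L)^\ell n^{2/\kappa}\le n^{-3}.$$
This proves (i).

On a cube of side $h\le1$, a map in $\mathcal H^\alpha$ is within $Ch^\alpha$ of its Taylor polynomial of degree $\lceil\alpha\rceil-1$. Suppose that $h\ge n^{-C}$ and that the cube is at distance $\lesssim1$ from the origin. Then the cube and the coefficients, rounded so as to preserve this accuracy, take $O(\log n)$ bits.

Tabulate $\Psi$ and $\phi$ in this way on $\{\|x\|\le CM+1,\ \|z\|\le M\}$, to accuracy $\eta'=\eta/(C'K)$ with $C'$ large. This takes $\lesssim\eta^{-(d+d_0)/\alpha}$ cubes. As long as $\widetilde S_r$ stays in this region,
$$\|\widetilde S_{r+1}-S^\circ_{r+1}\|_*\le L\eta'+(1-1/L)\|\widetilde S_r-S_r^\circ\|_*.$$
By induction it does stay there, and $\|\widetilde S_r-S_r^\circ\|_*\le L^2\eta'$. This gives (ii).

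For (iii), note that $\|X_t\|\le K_1$ on $\mathcal D$. Tabulate $\phi$ to accuracy $\eta/4$ on the cubes of side $h\asymp(\eta/K)^{1/\beta}$ that meet $\{x\in\mathcal X:\|x\|\le K_1\}$. There are $\lesssim\eta^{-p/\beta}$ of them. Since $X_t$ lies in their union, the projection of $x$ on that union is within $2\|x-X_t\|$ of $X_t$. ∎

By the distributional transform [19], independent randomization provides variables $U_t$ and an enlarged filtration $(\mathcal F_t^*)$ such that $Y_t=Q_t(U_t)$, and $U_t$ is uniform, $\mathcal F^*_t$-measurable and independent of $\mathcal F^*_{t-1}$. Let $\mathcal A$ be the set of calm dates that have $m$ analogues. For $t\in\mathcal A$, let $\mathbf U_t$ list the $U_r$ at these analogues in chronological order.

**LEMMA A.3.** *For every Borel set $\Gamma\subset[0,1]^m$, with Lebesgue measure $|\Gamma|$,*
$$\mathbb E\Big|\frac1n\sum_{t\in\mathcal A}\mathbb 1_{\{\mathbf U_t\in\Gamma\}}-|\Gamma|\Big|\le\sqrt{m/n}+\mathbb P(T\notin\mathcal A).$$

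*Proof.* Label each calm date by its cube, and give the other dates one extra label. The labels are predictable. Continue after date $n$ with new independent uniforms and a deterministic sequence in which every label occurs infinitely often.

For $r\le n$, let $\mathbf U_r^+$ list the uniforms at the first $m$ dates $t\ge r$ that carry the label of $r$. These dates are selected predictably, so Doob's optional skipping argument applies. It shows that $\mathbb P(\mathbf U^+_r\in\Gamma\mid\mathcal F_t^*)$ is the measure of the section of $\Gamma$ at the coordinates revealed by date $t$. Hence
$$\mathbb 1_{\{\mathbf U_r^+\in\Gamma\}}-|\Gamma|=\sum_{t\ge r}d_{r,t},$$
where the martingale differences $d_{r,t}$ vanish outside those $m$ dates, and $\sum_t\mathbb Ed_{r,t}^2\le1$. For each $t$, at most $m$ indices $r$ have $d_{r,t}\neq0$. Orthogonality and the Cauchy–Schwarz inequality give
$$\mathbb E\Big(\sum_{r\le n}\sum_td_{r,t}\Big)^2=\sum_t\mathbb E\Big(\sum_{r\le n}d_{r,t}\Big)^2\le mn.$$
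Finally, send each $t\in\mathcal A$ to its earliest analogue $r$. This map is injective, and $\mathbf U_t=\mathbf U^+_r$. So the sums of indicators over $t\in\mathcal A$ and over $r\le n$ differ by at most $n-\#\mathcal A$. ∎

### A.2. Proof of Theorem 2.1

Fix $j$ and let $x_t=Q_t(u_j)$. By Condition $\mathcal L$(i) and Lemma A.2(i), on $\mathcal D$ we have $|Q_t((1\pm4c)u_j)-x_t|\le Kc$ for all small $c$. Given a dyadic tolerance $\eta$, choose a dyadic stake $c\asymp\eta/K$ with $Kc<\eta/2$. Then (A.1) holds.

Lemma A.2(ii), applied to the $j$th coordinate of $g$, provides an expert with $|f_t-x_t|\le\eta/2$ throughout $\mathcal D$ and $\log(1/w)\lesssim\eta^{-(d+d_0)/\alpha}$. By Lemma A.1, the expected number of errors of size at least $3\eta$ is $\lesssim\eta^{-A}$. Sum over $j$ and rescale $\eta$. ∎

From now on, write $\delta_t=\|\widehat X_t-X_t\|$.

### A.3. Proofs of Theorem 2.2 and Corollary 2.3

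Let $u\in\{s,s/2\}$ and $x_t=a_t+\gamma_t\log(1/u)$. Put $R=K_1s^{|\rho|}$ with $K_1$ large, and take a dyadic tolerance $\eta\ge4R$. Condition $\mathcal T$ and Lemma A.2(i) give
$$|\log Q_t(ue^{-v})-x_t-\gamma_tv|\le R\qquad(t\in\mathcal D,\ |v|\le3L).$$
Inverting this relation,
$$ue^{-(y+R)/\gamma_t}\le\pi_t(x_t+y)\le ue^{-(y-R)/\gamma_t}\qquad(|y|\le2).\tag{A.3}$$
Thus (A.1) holds for the dyadic stake $c\in(\eta/(64L),\eta/(32L)]$.

Under $\mathcal G$, we have $x_t=\phi(S_t)$ with $\phi/K\in\mathcal H^\alpha$. Lemmas A.1 and A.2(ii) then give
$$\mathbb E\,\#\{t\in\mathcal D:|\widehat x_t-x_t|\ge3\eta\}\lesssim s^{-1}\eta^{-A}.$$

Under $\mathcal L$, apply Lemma A.2(iii) to $\phi=a+\gamma\log(1/u)$. The resulting link expert satisfies
$$|f_t-x_t|\le\eta/4+K_2\delta_t,$$
and the first term in Lemma A.1 is $\lesssim s^{-1}\eta^{-2-p/\beta}$. Only dates with $\delta_t>\eta/(4K_2)$ contribute to the second term. We split them into two groups.

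* If $\delta_t\le1/K_2$, then (A.3) gives $|\pi_t(f_t)-u|\lesssim u\delta_t$, so the date contributes $\lesssim\delta_t/\eta$. Summing Theorem 2.1 over dyadic ranges of $\delta_t$, the expected total is $\lesssim\eta^{-1}\eta^{1-A}=\eta^{-A}$.
* If $\delta_t>1/K_2$, the date contributes at most $C/(\eta s)$. By Theorem 2.1, the expected number of such dates is $\lesssim1$.

The expected number of errors is therefore $\lesssim\eta^{-A}+s^{-1}\eta^{-2-p/\beta}$.

If both forecasts are within $3\eta$ of their targets, then for all $u\le s$,
$$|\log(\widetilde Q_t(u)/Q_t(u))|\le3\eta+R+\frac{6\eta}{\log2}\log(s/u)\le9\eta\log(1/u).$$
Rescaling $\eta$ proves the two bounds of the theorem. Dividing them by $n$ and taking $\eta=(\log n)^Cr_n$ gives the statement about $T$. For Corollary 2.3, take $\eta=s^{|\rho|}n^\epsilon$ with $\epsilon$ small, and then take $\alpha,\beta$ large. ∎

### A.4. Proof of Theorem 2.4

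We construct three families, labeled (a), (b) and (c), for the respective rates
$$\varepsilon_0=n^{-1/A},\qquad\varepsilon_0=n^{-1/(A+1/|\rho|)},\qquad\varepsilon_0=n^{-1/B}.$$
Families (a) and (c) will satisfy $\mathcal L$, and family (b) will satisfy $\mathcal G$.

In (a) and (b), put $r=d+d_0$ and $h=\varepsilon_0^{1/\alpha}$. In (c), put $r=p$ and $h=\varepsilon_0^{1/\beta}$. Put $s=1$ in (a), and $s=\varepsilon_0^{1/|\rho|}$ otherwise. In all cases $nh^rs\varepsilon_0^2=1$. Let $\varepsilon=\varepsilon_0/\log^2n$.

*Step 1: the design.* Let $(U_t,W_t)$ be i.i.d. and uniform on $[0,1]\times[0,1]^{d_0-1}$. We set $Z_t=(Q_t(U_t),W_t)$. Fix $u_*\in(u_1,1)$ and let $Q_t(u)=-(u-u_*)/(1-u_*)$ for $u\ge u_*$. For $u<u_*$, $Q_t(u)$ will be positive. Thus $\min(Y_t,0)$ is a function of $U_t$ alone.

Take a smooth nonincreasing function $\chi$ with $\chi(y)=-y/2$ for $y\le-1/4$ and $\chi(y)=0$ for $y\ge0$. The recursion
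$$\Psi^0(x,z)=(\chi(z_1),x_1/2,\dots,x_{d-1}/2)$$
has the solution $S^0_{t,j}=2^{1-j}\chi(Y_{t-j})\in[0,1/2]$.

In (a) and (b), let $D_t=(S^0_{t-1},\min(Y_{t-1},0),W_{t-1})$, and let $\mathcal R$ be the box
$$2^{j-1}x_j\in[1/5,1/4]\ \ (j\le d),\qquad z\in[-1,-4/5]\times[0,1]^{d_0-1}.$$
In (c), let $D_t=(S^0_{t,j})_{j\le p}$, and keep only the first $p$ constraints. In each case $D_t$ has a constant positive density on $\mathcal R$.

Pack $N\asymp h^{-r}$ disjoint cubes $\mathcal R_j$ of side $h$ into $\mathcal R$. Let $b_j$ be rescaled copies of a smooth bump with values in $[0,1]$, supported in $\mathcal R_j$ and equal to 1 on the concentric cube $\mathcal R'_j$ of side $h/2$. For $\omega\in\{0,1\}^N$, put $b_\omega=\sum_j\omega_jb_j$. The Hölder norm of $\varepsilon b_\omega$, of order $\alpha$ in (a) and (b) and of order $\beta$ in (c), tends to zero.

*Step 2: the state.* In (c), take $\Psi=\Psi^0$ and $S_t=S_t^0$. In (a) and (b), take $\Psi=\Psi^0+\varepsilon b_\omega\mathbf e_d$, where $\mathbf e_d$ is the last basis vector. This is a $3/4$-contraction, and its solution is
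$$S_t=S^0_t+\varepsilon b_\omega(D_t)\mathbf e_d.$$
To check this, note first that $\Psi^0$ does not depend on $x_d$. Next, if $S_t\ne S^0_t$, then both vectors have first coordinate at least $2/5$, so that $b_\omega(S_t,Z_t)=b_\omega(S_t^0,Z_t)=0$.

*Step 3: the conditional laws.* Let $\lambda=1/(3\kappa)$. For $u<u_0$, set
$$Q_t(u)=c_0\exp\big\{\lambda[\theta_tv+\varepsilon b_\omega(D_t)\vartheta(v)]\big\},\qquad v=\log(u_0/u).$$
Here $\vartheta(v)=v$ in (a), and $\vartheta(v)=v\min\{1,(v-\log(1/s))_+\}$ in (b) and (c). The other ingredients are as follows.

* In (a) and (b), $u_0=u_*$, $c_0=1$ and $\theta_t=1+S^0_{t,d}$.
* In (c), $u_0=u_J/2$, $c_0=J+1$ and $\theta_t=1$. On $[u_0,u_*]$, $Q_t$ interpolates linearly the values $c_0$ at $u_0$, $j+S^0_{t,j}$ at $u_j$ for $j\le p$, $j$ at $u_j$ for $j>p$, and $0$ at $u_*$.

These processes are stationary, and
$$\gamma_t=\lambda(\theta_t+\varepsilon b_\omega(D_t))\le2\lambda,\qquad a_t=\log c_0+\gamma_t\log u_0.$$
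The moment bound in $\mathcal S$ follows. For $u<u_0$, the remainder in $\mathcal T$ vanishes in (a). In (b) and (c) it is at most
$$\lambda\varepsilon(1+\log n)\mathbb 1_{\{u\ge u_0s/e\}}\le Cu^{|\rho|}.$$
So $\mathcal T$ holds when $L$ is large.

In (b), $(a_t,\gamma_t)$ is affine in $S_{t,d}$, which gives $\mathcal G$. In (a), $X_{t,j}=(u_0/u_j)^{\lambda(1+S_{t,d})}$ lies on a fixed compact curve, and $\gamma_t=\log X_{t,1}/\log(u_0/u_1)$. Extending these fixed maps smoothly gives $\mathcal L$. In (c), $X_t$ is affine in $S_t$, lies in a $p$-dimensional box, and determines $D_t$ by a translation of its first $p$ coordinates. So $\mathcal L$ holds again.

*Step 4: testing.* Let $\mathcal K=\sigma(\max(U_t,u_0),W_t:t\in\mathbb Z)$. All the $D_t$ and $\theta_t$, and all the observations with $U_t\ge u_0$, are $\mathcal K$-measurable and do not depend on $\omega$. Given $\mathcal K$, the other responses are independent, and the associated variables $v$ are standard exponential.

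For such a $v$ and $0\le x\le\varepsilon$, the Kullback–Leibler divergence of the law of $v+x\vartheta(v)$ from that of $v$ is
$$\mathbb E\big[x\vartheta(v)-\log(1+x\vartheta'(v))\big]\le x^2\,\mathbb E\,\vartheta'(v)^2\le\varepsilon^2s(2+\log n)^2,$$
where we used $\mathbb E\vartheta(v)=\mathbb E\vartheta'(v)$.

Fix $t\le n$ and $j$. Changing $\omega_j$ affects only the responses at dates $t'$ with $D_{t'}\in\mathcal R_j$. The sequence $(D_t)$ is $d$-dependent. Given $D_t\in\mathcal R'_j$, the expected number of such dates in $[1,t)$ is therefore at most $d+Cnh^r$. The expected conditional divergence between $\omega_j=1$ and $\omega_j=0$ is then $O(\log^{-2}n)$.

Draw $\omega$ uniformly. By Pinsker's inequality, given $D_t\in\mathcal R_j'$, every test of $\omega_j$ errs with probability at least $1/2-o(1)$. This holds even if $\mathcal K$ and the other coordinates of $\omega$ are revealed, and hence, in (c), even if the $X_t$ are observed.

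On the event $D_t\in\mathcal R'_j$, the two possible values of $\gamma_t$ differ by $\lambda\varepsilon$. Those of $\log Q_t(u'_n)$ differ by $\lambda\varepsilon\log(u_0/u'_n)$, because $ns\to\infty$. Finally, $\mathbb P(D_t\in\bigcup_j\mathcal R'_j)$ is bounded away from zero. Summing over $j$ and averaging over $t$ proves both assertions. ∎

### A.5. Proof of Theorem 3.1

All bounds below depend only on the constants in the conditions. The argument thus applies along any sequence of models in the class, which gives uniformity.

*Step 1: analogues exist.* By Theorem 2.1 and $h\ge n^{-1/A}$, there is $K$ such that $T\in\mathcal D$ and $\delta_T\le Kh$ with probability tending to 1. On this event, $\widehat X_T$ belongs to a deterministic collection of $\lesssim h^{-p}$ cubes, by $\mathcal L$(ii) and Lemma A.2(i). Each cube has at most $m$ calm dates outside $\mathcal A$. So (5) gives $\mathbb P(T\notin\mathcal A)\to0$. By Lemma A.3, the law of $\mathbf U_T$ approaches the uniform law on $[0,1]^m$ in total variation.

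Put $E_t=-\log U_t$ and $v_0=\log(m/k)$. Let $E_{(1)}\ge\dots\ge E_{(m)}$ be the values at the analogues of $T$. Rényi's representation of exponential order statistics (see [7]) shows that
$$H_n=\sqrt k\Big(\frac1k\sum_{i\le k}E_{(i)}-E_{(k+1)}-1\Big),\qquad\zeta_n=\sqrt k\,(E_{(k+1)}-v_0)$$
converge jointly to independent standard normal variables.

*Step 2: comparison with exponential variables.* Let $\bar a_t,\bar\gamma_t$ be the values of $a,\gamma$ at the center of the cube containing $\widehat X_t$. A date shares these values with its analogues. Put $E'_t=(\log Y_t-\bar a_t)/\bar\gamma_t$.

Then $E_t'=\varphi_t(E_t)$ for a predictable nondecreasing function $\varphi_t$. For $t\in\mathcal D$, Conditions $\mathcal T$ and $\mathcal L$(iii) give
$$|\varphi_t(v)-v|\le\Delta_t:=K_1(h+\delta_t+s^{|\rho|})\qquad(v_0-2\le v\le2\log n).$$
Theorem 2.1, its integral over $\eta$, and (5) yield
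$$\mathbb E\,\#\{t\in\mathcal D:\Delta_t>1\}\lesssim1,\qquad\frac1n\,\mathbb E\sum_{t\in\mathcal D}\min(\Delta_t,1)=o(k^{-1/2}).\tag{A.4}$$
Each date is an analogue of at most $m$ dates. Hence, for any nonnegative variables $F_t$,
$$\mathbb E\sum_{t\text{ analogue of }T}F_t\le\frac mn\sum_{t\le n}\mathbb EF_t.\tag{A.5}$$

By (A.4), (A.5) and (5), the following event has probability tending to 1: $T\in\mathcal A$, $t^*>n$, $\max_{t\le n}E_t\le2\log n$, and every analogue of $T$ has $\Delta_t\le1$. On this event, for each analogue $t$ and each $v\ge v_0-1$,
$$|\mathbb 1_{\{E'_t>v\}}-\mathbb 1_{\{E_t>v\}}|\le\mathbb 1_{\{|E_t-v|\le\Delta_t\}},$$
$$|\max(E'_t,v_0-1)-\max(E_t,v_0-1)|\le\Delta_t\mathbb 1_{\{E_t\ge v_0-2\}}.$$
When $\Delta_t\le1$, both right-hand sides have conditional expectation at most $Cs\Delta_t$ given $\mathcal F^*_{t-1}$. By (A.4), (A.5) and $ms=k$, the sums of both left-hand sides over the analogues are $o_{\mathbb P}(\sqrt k)$.

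*Step 3: order statistics.* We use the argument of Ghosh [11]. Fix $y\in\mathbb R$ and let $v=v_0+y/\sqrt k$. Let $N$ and $N'$ count the analogues with $E_t>v$ and $E'_t>v$, respectively. Then $(N-k)/\sqrt k$ converges to $\mathcal N(-y,1)$, and $N'-N=o_{\mathbb P}(\sqrt k)$. So the events $\{N>k\}$ and $\{N'>k\}$ differ by a set of vanishing probability.

These events are $\{\zeta_n>y\}$ and $\{\zeta'_n>y\}$, where $\zeta'_n=\sqrt k(E'_{(k+1)}-v_0)$. Since $(\zeta_n)$ is tight, letting $y$ range over a fine finite grid gives $\zeta'_n-\zeta_n\to0$ in probability.

In particular, both $(k+1)$th order statistics exceed $v_0-1$ with probability tending to 1. The sum of the $k$ largest coordinates of a vector is 1-Lipschitz for the $\ell^1$ norm. By Step 2, therefore, $\sum_{i\le k}(E'_{(i)}-E_{(i)})=o_{\mathbb P}(\sqrt k)$.

*Step 4: conclusion.* Step 1 and (5) give $|\bar a_T-a_T|+|\bar\gamma_T-\gamma_T|\log n=o_{\mathbb P}(k^{-1/2})$. Together with Step 3 and Condition $\mathcal T$, this gives
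$$\sqrt k(\widehat\gamma_T-\gamma_T)=\gamma_TH_n+o_{\mathbb P}(1),$$
$$\frac1{\widehat v_T}\log\frac{\widehat Q_T(u'_n)}{Q_T(u'_n)}=\Pi_n+o_{\mathbb P}(1),\qquad\Pi_n=\frac{\zeta_n+H_n\log(s/u'_n)}{\sqrt{1+\log^2(s/u'_n)}}.$$
The two Gaussian limits follow.

The variable $\Pi_n$ is a function of $\mathbf U_T$. Let $\Gamma_n\subset[0,1]^m$ be the set on which this function lies in $[-z,z]$, so that $|\Gamma_n|\to2\Phi(z)-1$. The events $\{Q_T(u'_n)\in\widehat I_T\}$ and $\{T\in\mathcal A,\ \mathbf U_T\in\Gamma_n\}$ differ with probability $o(1)$. Since $T$ is uniform and independent of the data, the corresponding events at dates $t\le n$ differ on an expected proportion $o(1)$ of the dates. Lemma A.3 now gives the limit of the coverage frequency. ∎

### A.6. Proof of Corollary 3.2

Fix $t\in\mathcal D$, work conditionally on $\mathcal F_{t-1}$, and rescale $Y=Y_t$ so that $a_t=0$. Write $\gamma=\gamma_t$, $u=u'_n$ and $y_0=((1/\gamma-1)u)^{-\gamma}$. The assumptions give $\mathbb E|Y|\lesssim1$. Inverting Condition $\mathcal T$ as in (A.3) and integrating,
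$$\mathbb E(Y-y)_+=\frac{y^{1-1/\gamma}}{1/\gamma-1}\big(1+O(Ku^{|\rho|})\big)\qquad(y\ge y_0/2).$$
The expectile is the root of the decreasing function $y\mapsto(1-2u)\mathbb E(Y-y)_+-u(y-\mathbb EY)$. On $[y_0/2,2y_0]$, this function divided by $uy$ equals
$$(y/y_0)^{-1/\gamma}-1+O\big(K(u^{|\rho|}+u^\gamma)\big).$$
Hence $e_t(u)=(1/\gamma_t-1)^{-\gamma_t}Q_t(u)(1+o(k^{-1/2}))$, uniformly on $\mathcal D$. Replacing $\gamma_T$ by $\widehat\gamma_T$ in the first factor causes a relative error $O_{\mathbb P}(k^{-1/2})$. This is $o_{\mathbb P}(\widehat v_T)$, since $u/s\to0$. Step 4 above then applies unchanged. ∎

## Appendix B: Proofs for the examples

*Proof of Proposition 4.1.* Let the state consist of three blocks: the last $r$ values of $Y$, of $\varepsilon$ and of $\sigma$. The mean $\mu_t$ is affine in the state. The volatility has the form $(\omega+\|DS_t\|^2)^{1/2}$ for a diagonal matrix $D$, so all its derivatives of positive order are bounded. Thus $\Psi\in\mathcal H^\alpha$ for every $\alpha$.

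The update of each block depends only on the new observation, on the block itself and, in a Lipschitz way, on the earlier blocks. The first two blocks act on themselves through matrices of spectral radius less than 1, so they contract in suitable norms.

For the third block, with the other blocks fixed, the triangle inequality gives $|\Delta\sigma_t|^2\le\sum_i\lambda_i|\Delta\sigma_{t-i}|^2$. The companion matrix $\Lambda$ of $(\lambda_i)$ is nonnegative with spectral radius less than 1. So there are $\lambda<1$ and a positive vector $w$ with $w^\top\Lambda\le\lambda w^\top$. The block then contracts in the norm $(\sum_iw_ix_i^2)^{1/2}$.

The sum of the three block norms with weights $1,\epsilon,\epsilon^2$ makes $\Psi$ a contraction when $\epsilon$ is small. Contraction and stationarity imply that $S_t$ is $\mathcal F_{t-1}$-measurable. This proves $\mathcal S$.

Since $Q_t(u)=\mu_t+\sigma_tQ_\xi(u)$ and $\sigma_t\ge\sqrt\omega$,
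$$Q_t(u)=c_\xi\sigma_tu^{-\gamma}\big(1+O(u^{|\rho_0|})+O(|\mu_t|u^\gamma)\big).$$
This gives $\mathcal T$, and $\mathcal L$(i) is immediate. The vector $X_t$ lies in a plane, or in a line if $\mu_t\equiv0$. Finally,
$$\sigma_t=\frac{X_{t,2}-X_{t,1}}{Q_\xi(u_2)-Q_\xi(u_1)},\qquad a_t=\log(c_\xi\sigma_t).$$
Extending the logarithm smoothly below $\sqrt\omega$ gives $\mathcal L$(iii). ∎

*Proof of Proposition 4.2.* Condition $\mathcal T$ is immediate. By compactness of $\Theta$, finitely many levels make $G(\theta)=(Q(u_j|\theta))_j$ an immersion at every point of $\Theta$. Then $G$ separates all distinct points of $\Theta$ that are closer than some fixed distance. The remaining pairs form a compact set, and finitely many further levels separate them. Adding levels preserves both properties.

An immersion that is injective on a compact set embeds a neighborhood of that set. By a partition of unity, $a_0\circ G^{-1}$ and $\gamma_0\circ G^{-1}$ extend from $G(\Theta)$ to smooth functions on $\mathbb R^J$ that are constant outside a compact set, the second being positive. Condition $\mathcal L$ follows with $g=G\circ\theta$ and $\mathcal X=G(\Theta)$. ∎

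*Proof of Proposition 4.3.* Take $S_t=(Y_{t-1},\dots,Y_{t-r})$. The shift contracts in a weighted norm. The moving maxima weights decay geometrically, so $Y_t$ has a finite moment of every order $\kappa<1/\gamma$.

With $M_t=\max_i\phi_iY_{t-i}$, we have $Q_t(u)=\max(M_t,Q_\xi(u))$. Hence $X_t$ is Lipschitz in the state and lies on a polygonal line. For $L$ large, $L(1+\|S_t\|)u^{|\rho|}\le1$ implies $Q_\xi(u)\ge M_t$. So $\mathcal T$ and $\mathcal L$ hold with constant $a$ and $\gamma$. ∎
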